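# How Many Gaussian Projections Does a Two-Layer Perceptron Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for two-layer networks on randomly projected data say how many projections suffice. We ask how many are necessary. We consider the squared loss, Gaussian projections, and inputs with independent, symmetric, sub-Gaussian and possibly very sparse coordinates. We exhibit an explicit function $\Theta$ with the following property. If the number $k$ of noisy projections falls short of $\Theta(t)$ by a fixed fraction, then no two-layer network predicts a norm-bounded target appreciably better than one can from the uncompressed input in white noise of variance $1/t$. The bound is non-asymptotic, and its constants depend on neither the input dimension nor the width. The first layer and the bounded activations are arbitrary, and at bounded signal-to-noise ratio the output weights may be as large as $\exp(ck/(1+t)^4)$. A version with stretched exponential weights holds for noiseless projections of sparse inputs whose amplitudes have a Gaussian component. We prove matching upper bounds in two regimes. For sparse sign vectors with $\log d\ll s\ll d$, noise variance $\nu\le s$ that is not too small, and linear targets, the networks pass from useless to accurate at $k=2(s+\nu)\log(d/s)$. For a fixed input law and a generic ratio $k/d$, their error converges to that of Bayes-optimal approximate message passing, for all weight budgets from super-polynomial up to the limits above.

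**Keywords:** Random projection · Multi-layer perceptron · Lower bounds · Compressed sensing

## 1 Introduction

Let $X$ be a random input in $\mathbb R^d$, and put $\|w\|_X^2=E(w^TX)^2$. Our class $\mathcal H$ of targets consists of the networks, of any width,
$$h(x)=u+\sum_j v_j\sigma_j(w_j^Tx),\qquad \sigma_j\text{ 1-Lipschitz},\qquad \sum_j|v_j|\,\|w_j\|_X\le1. \tag{1}$$
Every such $h$ has variance at most 1. A compressive sensor does not report $X$. It reports
$$Y=RX+\sqrt\nu\,\xi\in\mathbb R^k,$$
where $R\in\mathbb R^{k\times d}$ and $\xi$ have independent standard normal entries, and $\nu\ge0$. The matrix $R$ is drawn once and is known.

On $Y$ we use the class $\mathcal H_R(C_v)$ of networks, again of any width,
$$g(y)=u+\sum_j v_j\sigma_j(w_j^Ty),\qquad \sigma_j:\mathbb R\to[-1,1]\text{ measurable},\qquad \|v\|_1\le C_v, \tag{2}$$
where $C_v\ge1$. The first layer is unconstrained, so the scaling of $R$ is immaterial. Hidden offsets are absorbed in the $\sigma_j$. We study the error that remains with unlimited training data and computation:
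$$\operatorname{bias}_R(h,C_v)=\inf_{g\in\mathcal H_R(C_v)}E\big[(g(Y)-h(X))^2\mid R\big].$$

The following assumption is in force throughout.

**Assumption A.** $X_i=B_iA_i$, where all the factors are independent, $0\le B_i\le1$, and $A_i$ is symmetric with $EA_i^2=1$ and $Ee^{A_i^2/K}\le2$.

The $B_i$ may be Bernoulli masks of any sparsity, or deterministic scales with any decay. We write $p_i=EX_i^2$, $p(S)=\sum_{i\in S}p_i$ and $V=p([d])$.

Our benchmark is the uncompressed but noisy input $Z=X+G/\sqrt t$, with $G$ standard normal. Define
$$e(h,t)=E\operatorname{Var}(h(X)\mid Z),\qquad m_i(t)=E\operatorname{Var}(X_i\mid Z_i),$$
$$\Theta(t)=t\Big(\nu+\sum_i m_i(t)\Big).$$

Our main result, Theorem 10, says that about $\Theta(t)$ noisy projections are necessary to beat $e(h,t)$, unless $C_v$ exceeds an explicit exponential bound. Theorem 11 treats noiseless projections of sparse inputs whose amplitudes have a Gaussian component. Theorems 12 and 13 show that these bounds are sharp for very sparse sign vectors with linear targets, and for a fixed input law with $k$ proportional to $d$.

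## 2 Previous work

Kabán and Thummanusarn [11] analysed networks $h(x)=u+\sum_jv_j\sigma(w_j^Tx)$ with an $L_\sigma$-Lipschitz activation and first-layer matrix $W$. For Gaussian projections, their distortion bound is as follows.

**Theorem 1 ([11]).** *For every $x$ and every width,*
$$E_R\,|h(R^TRx/k)-h(x)|\le L_\sigma\|v\|_2\|W\|_{\rm Fro}\|x\|_2\sqrt{2/k}.$$

They deduce a value of $k$ that suffices for small distortion. They also give a generalisation bound for a compressed class which, like (2), constrains only $\|v\|_1$. Its bias term has order $k^{-1/2}$ and does not shrink with the sample size. They propose their value of $k$ as a measure of how compressible a learning problem is. Note that (1) contains their networks when $L_\sigma\|v\|_2\|W\|_{\rm Fro}\le1$.

### 2.1 What the previous bound leaves open

Take the inputs for which compressive sensors are built, with about $s\ll d$ non-zero entries of unit size. A linear target of variance 1 has $\|w\|_2^2=d/s$. Theorem 1 then bounds the distortion by about $\sqrt{2d/k}$, which is uninformative for every $k<d$. Yet $2s$ noiseless projections determine the input with high probability.

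The number of projections that the network needs could therefore lie anywhere between $s$ and $d$. Locating it requires a lower bound that applies even when $Y$ contains all the information.

### 2.2 Related lower bounds

For an i.i.d. input law, the solutions of $\Theta(t)=k$ are the fixed points of the state evolution of approximate message passing (AMP) [5, 8]. In the proportional regime, AMP is optimal among first-order methods with a bounded number of steps [6]. For rank-one matrix estimation, Montanari and Wein [14] showed that polynomials of constant degree do not beat it. This line of work has reached growing degree [12] and degree $o(n)$ [9].

For very sparse binary regression, Bandeira et al. [2] showed that thresholding succeeds above $2s\log(d/s)$ measurements. Their low-degree lower bound concerns detection, and it reaches this value only as $\log s/\log d\to0$. For networks, [1] shows that one hidden ReLU layer without offsets cannot recover sparse vectors.

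We borrow several ideas:

- bounding polynomial estimators by a dual certificate [15, 16];
- removing columns, as in the cavity method [13];
- integration by parts of Stein–Haff type [10];
- replacing hidden units by polynomials [7];
- using polynomial AMP for the upper bound [14].

The step that makes our bound dimension-free is a maximum principle for higher-order Fisher informations (Lemma 6).

## 3 An approach through Fisher information

We first treat polynomials in $Y$, whose coefficients may depend on $R$ in any way, and then pass to networks. Fix $\eta\in(0,1]$ and $t>0$ such that
$$(1+\eta)k\le\Theta(t),\qquad t(\nu+V)\le Kk. \tag{3}$$
Put $\theta=t\nu/k\le K$ and $\ell=1+t$. Until Section 3.5 we assume $\nu>0$.

Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^k$ of degree at most $D$, where
$$1\le D\le c\,\theta^2k/\ell^3. \tag{4}$$
The small constant $c$ is always chosen last. In particular $D\le k$, and
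$$\varepsilon:=\frac{\sqrt{D(k+D)}}{\nu t}\le\sqrt{2c}\;\ell^{-3/2}. \tag{5}$$

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_R$ for the $L^2$ norm given $R$. Constants $C_K$ depend only on $K$. For a symmetric tensor $H$, the symbol $H[r]$ denotes contraction of one index with $r$, and $\operatorname{tr}H$ denotes contraction of two indices with each other.

### 3.1 Score polynomials

Let $r_i$ be the columns of $R$. For $S\subset[d]$, let
$$Y^S=\sum_{i\notin S}r_iX_i+\sqrt\nu\,\xi.$$
Given $R$, there is a unique symmetric $n$-tensor $H_n=H_n^S$ with entries in $\mathcal P_D$ such that
$$E[H_n(Y^S)g(Y^S)\mid R]=E[\nabla^ng(Y^S)\mid R]\qquad\text{for all }g\in\mathcal P_D.$$
Set $F_n(S)=\|H_n^S(Y^S)\|^2$. Then $F_0=1$, and $F_n=0$ for $n>D$.

We say that a random variable $\Phi$ *represents* the functional $g\mapsto E[\Phi\, g(Y^S)\mid R]$ on $\mathcal P_D$. Among all representatives of a functional, the one in $\mathcal P_D$ has the least norm, because it is the orthogonal projection of the others.

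**Lemma 2.** *For $g\in\mathcal P_D$, with all functions evaluated at $Y^S$:*

*(a) $\|\nabla g\|_R^2\le(D/\nu)\|g\|_R^2$ and $\|\Delta g\|_R\le\varepsilon t\|g\|_R$.*

*(b) $\|\operatorname{tr}^jH_{n+2j}\|_R\le(\varepsilon t)^j\|H_n\|_R$ and $\|H_n\|_R^2\le(2k/\nu)^n$.*

*(c) $F_n(S)\le F_n(S\cup\{i\})$.*

*Proof.* (a) Condition on $X$ and expand in Hermite polynomials of $\xi$. On degree $l$, the operators $\sum_a\partial_{\xi_a}^*\partial_{\xi_a}$ and $\sum_a\partial_{\xi_a}\partial_{\xi_a}^*$ equal $l$ and $k+l$. So the gradient has norm at most $\sqrt{D/\nu}$, and the divergence has norm at most $\sqrt{(k+D)/\nu}$.

(b) The tensor $\operatorname{tr}^jH_{n+2j}$ represents $g\mapsto E[H_n\Delta^jg\mid R]$, so the first bound follows from (a). The second follows by induction from
$$\|H_n\|_R^2=E[\langle H_{n-1},\operatorname{div}H_n\rangle\mid R]. \tag{6}$$

(c) The space $\mathcal P_D$ is invariant under translations. Hence $H_n^{S\cup\{i\}}(Y^{S\cup\{i\}})$ represents the same functional as $H_n^S(Y^S)$. ∎

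The next identity expresses the invariance of $\mathcal P_D$ under linear changes of variables.

**Lemma 3.** *For $n\ge1$ and $q=d-|S|$,*
$$\sum_{i\notin S}\|H_n[r_i]\|^2=(q-k-n-1)F_n-(n-1)\|\operatorname{tr}H_n\|^2+\|H_n[\xi]\|^2-2\nu E\langle H_n,\Delta H_n\rangle .$$

*Proof.* Write $H=H_n$ and $\Psi_{ab}(R)=\sum_IE[H_{aI}H_{bI}\mid R]$, where $I$ ranges over $[k]^{n-1}$. Let $\Omega_x=\exp(xe_ae_b^T)$. Differentiating the Gaussian density of the columns $\Omega_xr_i$ gives
$$E\Big[\Big(\sum_{i\notin S}r_{ia}r_{ib}-q\,1_{a=b}\Big)\Psi_{ab}\Big]=E\,\frac{d}{dx}\Psi_{ab}(\Omega_xR)\Big|_{x=0}. \tag{7}$$
The exchange of derivative and expectation is valid because, by Lemma 2, both $\Psi_{ab}$ and the derivative computed below are bounded uniformly in $R$. Summed over $a,b$, the left side is $\sum_i\|H[r_i]\|^2-qF_n$.

The model with matrix $\Omega_xR$ is the image under $\Omega_x$ of the model with matrix $R$ and noise covariance $\nu\Omega_x^{-1}\Omega_x^{-T}$. So the derivative has two parts.

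First, the change of variables multiplies $H$ by $(\Omega_x^{-T})^{\otimes n}$, where $\Omega_x^{-T}=I-xe_be_a^T+O(x^2)$. Sum over $a,b,I$. Differentiating the factor $H_{aI}$ contributes $-F_n-(n-1)\|\operatorname{tr}H\|^2$. Differentiating the factor $H_{bI}$ contributes $-kF_n-(n-1)F_n$.

Second, the change of covariance alters the expectation of a fixed polynomial $f$ at rate $-\nu E\partial_a\partial_bf$. Given $R$, the number $E[H_{aI}H_{bI}]$ is the stationary value of
$$E[\partial_{aI}g'+\partial_{bI}g-gg']$$
over $g,g'\in\mathcal P_D$, attained at $(g,g')=(H_{aI},H_{bI})$. We may therefore hold $g,g'$ fixed when differentiating. After summation this contributes
$$-2\nu E\langle H,\Delta H\rangle+\nu\sum_{a,b,I}E\,\partial_a\partial_b(H_{aI}H_{bI}).$$
By Gaussian integration by parts in $\xi$, the last term equals $\|H[\xi]\|^2-F_n$. Adding the two parts proves the lemma. ∎

### 3.2 Removing columns

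We now convert certificates for the benchmark $Z$ into certificates for $Y$. Fix $\delta\in(0,\eta/20]$ and put $t_0=(1-\delta)t$.

Let $S,U$ be disjoint, and write $H_n'=H_n^{S\cup U}(Y^{S\cup U})$. This is independent of $(X_i,r_i)_{i\in U}$. Expand a square-integrable function of $(X_U,G_U)$ in monic Hermite polynomials,
$$\varphi=\sum_\gamma\varphi_\gamma(X_U)\mathrm{He}_\gamma(G_U),$$
and define the finite sum
$$\Phi_n(\varphi)=\sum_\gamma t^{-|\gamma|/2}\varphi_\gamma(X_U)\,H'_{n+|\gamma|}[r^\gamma].$$
Here $[r^\gamma]$ contracts $\gamma_i$ indices with $r_i$, for each $i\in U$. Also define, term by term,
$$\varphi^{(j)}=\frac{(\Delta_G/2)^j\varphi}{j!},\qquad N_j\varphi=\sum_\beta(1-\delta)^{|\beta|/2}\varphi^{(j)}_\beta\,\mathrm{He}_\beta .$$

**Lemma 4.** *(a) For each $g\in\mathcal P_D$ and each $R$ there is a tensor-valued polynomial $Q$ such that*
$$E[Q(Z_U)\mid X_U,R]=E[\nabla^ng(Y^S)\mid X_U,R],$$
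$$E[\Phi_n(\varphi)g(Y^S)\mid R]=E[\varphi\,Q(Z_U)\mid R].$$

*(b) If $F_{n+l}(S\cup U)\le b\,t_0^l$ for all $l\ge0$, then $\|\Phi_n(\varphi)\|\le\sqrt b\sum_{j\ge0}\varepsilon^j\|N_j\varphi\|$.*

*(c) If $|U|=1$, then $\|N_j\varphi\|\le\delta^{-j}\|\varphi\|$.*

*Proof.* (a) Let $\psi(x)=E[\nabla^ng(Y^{S\cup U}+R_Ux)\mid R]$ and $Q=e^{-\Delta/2t}\psi$. Then
$$Q(x+G_U/\sqrt t)=\sum_\gamma \frac{t^{-|\gamma|/2}}{\gamma!}\,\partial^\gamma\psi(x)\,\mathrm{He}_\gamma(G_U).$$
By the definition of $H'$,
$$\partial^\gamma\psi(x)=E\big[H'_{n+|\gamma|}[r^\gamma]\,g(Y^{S\cup U}+R_Ux)\mid R\big].$$
Both claims now follow from Hermite orthogonality.

(b) Let $:\!r^\beta\!:$ denote the Hermite (Wick) tensor with leading term $r^\beta$. We have
$$H'[r^\gamma]=\sum_{\beta+2\omega=\gamma}\frac{\gamma!}{2^{|\omega|}\,\omega!\,\beta!}\,(\operatorname{tr}^{|\omega|}H')[:\!r^\beta\!:].$$
The same coefficients appear in $e^{\Delta/2}\mathrm{He}_\gamma$. Hence
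$$\Phi_n(\varphi)=\sum_jt^{-j}\sum_\beta t^{-|\beta|/2}\varphi_\beta^{(j)}(X_U)\,(\operatorname{tr}^jH'_{n+|\beta|+2j})[:\!r^\beta\!:]. \tag{8}$$
Terms with different $\beta$ are orthogonal, and $E|T[:\!r^\beta\!:]|^2=\beta!\,|T|^2$ for a fixed symmetric tensor $T$. By Lemma 2(b), the $j$th term of (8) has norm at most $\sqrt b\,\varepsilon^j\|N_j\varphi\|$.

(c) In the orthonormal Hermite basis, $N_j$ sends degree $\beta+2j$ to degree $\beta$. Its squared multiplier is
$$(1-\delta)^\beta\frac{(\beta+2j)!}{\beta!\,4^jj!^2}\le(1-\delta)^\beta\binom{\beta+2j}{\beta}\le\delta^{-2j}.\qquad∎$$

Since $d$ may be arbitrarily larger than $k$, we cannot afford a fixed small error for each coordinate. The next lemma makes the error proportional to $p_i$. A function has *order* at most $L$ if it is a sum of functions of at most $L$ coordinates each.

**Lemma 5.** *(a) The numbers $\chi_j=t\,E[\operatorname{Var}(X_i\mid Z_i)\mathrm{He}_{2j}(G_i)]/(2^jj!)$ satisfy*
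$$|\chi_j|\le C_Ktp_i(16K\ell)^j.$$

*(b) If $f(X_U)$ has order at most $L$ and $\varphi=E[f\mid Z_U]$, then*
$$\|N_j\varphi\|\le(C_K\ell^{3/2}/\delta)^j\,e^{p(U)/2}\,5^{L/2}\|f\|.$$

*Proof.* Drop the index $i$. For complex $|\lambda|\le\lambda_1:=1/(16K\ell)$, let
$$\varrho_\lambda(Z)=E\Big[\sum_j\frac{\lambda^j\mathrm{He}_{2j}(G)}{2^jj!}\,\Big|\,Z\Big]=E\Big[(1+\lambda)^{-1/2}e^{\lambda G^2/(2+2\lambda)}\,\Big|\,Z\Big].$$
Bayes' formula and Jensen's inequality give
$$E[e^{G^2/2}\mid Z=z]=1\big/Ee^{-t(z-X)^2/2}\le e^{t(z^2+1)/2}.$$
A second use of Jensen's inequality gives $|\varrho_\lambda(z)|\le2e^{|\lambda|t(z^2+1)}$. Therefore
$$|\varrho_\lambda(x+G/\sqrt t)|\le3\exp\big(x^2/(8K)+G^2/8\big). \tag{9}$$
Assumption A also gives $E[X^2e^{X^2/(4K)}]\le C_Kp$.

(a) We have $\sum_j\chi_j\lambda^j=tE[\operatorname{Var}(X\mid Z)\varrho_\lambda(Z)]$. Its modulus is at most $tE[X^2|\varrho_\lambda(Z)|]\le C_Ktp$. Apply Cauchy's estimate.

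(b) For one coordinate, define $\mathcal N_\lambda f=\sum_j\lambda^jN_jE[f\mid Z]$. This operator fixes constants. By Lemma 4(c) it has norm at most 2 when $|\lambda|\le\delta/2$.

Let $Ef=0$, and put $\bar\varrho(x)=E\varrho_\lambda(x+G/\sqrt t)$. Then
$$E\,\mathcal N_\lambda f=E[f(X)\varrho_\lambda(Z)]=E[f(X)(\bar\varrho(X)-\bar\varrho(0))].$$
By (9),
$$|\bar\varrho'(x)|=\sqrt t\,|E[G\varrho_\lambda(x+G/\sqrt t)]|\le C_K\sqrt t\,e^{x^2/(8K)}.$$
So $|E\,\mathcal N_\lambda f|\le C_K\sqrt{tp}\,\|f\|$ for $|\lambda|\le\lambda_1$. This holomorphic function of $\lambda$ vanishes at 0. By the Schwarz lemma, its modulus is at most $\sqrt p\,\|f\|$ for $|\lambda|\le\lambda_2:=\delta/(C_K\ell^{3/2})$, after enlarging $C_K$. For such $\lambda$ and any constant $a$,
$$\|\mathcal N_\lambda(a+f)\|^2\le(1+p)|a|^2+5\|f\|^2 .$$
Inequalities between positive operators are preserved by tensor products. Thus, for $f$ as in the statement,
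$$\Big\|\sum_j\lambda^jN_j\varphi\Big\|^2\le e^{p(U)}5^L\|f\|^2\qquad(|\lambda|\le\lambda_2).$$
Cauchy's estimate finishes the proof. ∎

### 3.3 A maximum principle

**Lemma 6.** *If (3) and (4) hold with $c=c(K,\delta)$ small enough, then for all $n$ and $S$,*
$$F_n(S)\le e^{\delta p(S)}\,t_0^{\,n}.$$

*Proof.* Let $\mu_i=t\,m_i(t)\le\min(1,tp_i)$ and $\mu(S)=\sum_{i\in S}\mu_i$. It suffices to show that
$$F_n(S)\,t_0^{-n}e^{-\delta\mu(S)/\ell}\le1.$$
The left side vanishes for $n>D$, so it attains its maximum. Suppose that the maximum exceeds 1 and is attained at $(n,S)$. Then $n\ge1$.

Put $F=F_n(S)$. By maximality, for all $j$ and all $i\notin S$,
$$F_j(S)\le t_0^{j-n}F,\qquad F_j(S\cup\{i\})\le e^{\delta\mu_i}t_0^{j-n}F. \tag{10}$$
Lemma 2(b) gives $e^{\delta\mu(S)/\ell}\le(4/\theta)^n$. Hence $\mu(S)\le4\ell D/(\delta\theta)\le\delta k$. We shall bound the sum in Lemma 3 from both sides.

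*Upper bound.* Fix $i\notin S$. Take $U=\{i\}$ and $\varphi=t(E[X_i\mid Z_i]-X_i)$. Then $E[\varphi\mid Z_i]=0$ and $\|\varphi\|^2=t\mu_i$. By Lemma 4(a), $\Phi_{n-1}(\varphi)$ represents zero. Therefore
$$\|H_n[r_i]\|^2\le\|H'_n[r_i]-\Phi_{n-1}(\varphi)\|^2 .$$

We expand the square. The first term is $F'=F_n(S\cup\{i\})$. By Lemma 2(c) and (10), it lies between $F$ and $(1+2\delta\mu_i)F$.

For the last term we may assume $\varepsilon\le\delta^2$. Lemma 4(b,c) and (10) give
$$\|\Phi_{n-1}(\varphi)\|^2\le e^{\delta}(1-\delta)^{-3}\mu_iF\le(1+6\delta)\mu_iF.$$

Only $\beta=1$ in (8) contributes to the cross term. Since $\partial_G\varphi=t^{3/2}\operatorname{Var}(X_i\mid Z_i)$, we have $E\varphi_1^{(j)}=\sqrt t\,\chi_j$, and $\chi_0=\mu_i$. Lemmas 2(b) and 5(a) give
$$E\langle H_n'[r_i],\Phi_{n-1}(\varphi)\rangle=\sum_j\chi_jt^{-j}E\langle H'_n,\operatorname{tr}^jH'_{n+2j}\rangle\ge(\mu_i-C_K\varepsilon\ell tp_i)F'.$$

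Altogether,
$$\|H_n[r_i]\|^2\le F\,[1-(1-8\delta)\mu_i+C_K\varepsilon\ell tp_i].$$
Sum over $i\notin S$, using $\mu(S)\le\delta k$, $tV\le Kk$ and (5):
$$\sum_{i\notin S}\|H_n[r_i]\|^2\le F\,[q-(1-8\delta)\mu([d])+2\delta k]. \tag{11}$$

*Lower bound.* Integration by parts, (6) and Lemma 2(a) give
$$E\langle H_n[\xi],H_{n-1}\rangle=\sqrt\nu\,\big(F+E\langle H_n,\nabla H_{n-1}\rangle\big)\ge\sqrt\nu F-\sqrt{DFF_{n-1}} .$$
By Cauchy–Schwarz and (10),
$$\|H_n[\xi]\|^2\ge(\sqrt{\nu t_0}-\sqrt D)^2F\ge(1-2\delta)\nu tF.$$
Here we used $D\le cK\nu t$.

The remaining terms of Lemma 3, apart from $(q-k)F$, have total modulus at most
$$\big(2D+4D\varepsilon^2+2\sqrt{D(k+D)}\big)F\le\delta kF.$$
Hence
$$\sum_{i\notin S}\|H_n[r_i]\|^2\ge F\,[q-k+(1-2\delta)\nu t-\delta k]. \tag{12}$$

The number $q$ of columns cancels between (11) and (12). What remains is $(1-8\delta)\Theta(t)\le(1+3\delta)k$. Since $\delta\le\eta/20$, this contradicts (3). ∎

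Next we cut a target into pieces to which Lemma 5(b) applies.

**Lemma 7.** *For each $\zeta\in(0,1)$ there is $L=L(\zeta)$ with the following property. Every centred $h\in\mathcal H$ is within $C_K\zeta$ in $L^2$ of a sum $f=\sum_Tf_T$ with $\|f\|\le1$. Here $T$ ranges over the sets of size at most $L$ disjoint from a set $S_0$ with $p(S_0)\le L$. Each $f_T$ depends only on $X_{S_0\cup T}$, has order at most $L$, and is odd in every coordinate of $T$.*

*Proof.* Rescale the units so that $\|w_j\|_X=1$ and $\sum_j|v_j|\le1$. By Maurey's sampling argument [3], we may keep $M=\lceil\zeta^{-2}\rceil$ units, at a cost $\zeta$. By mollifying, we may assume $|\sigma_j''|\le1/\zeta$, at a further cost $\zeta$. Centre the resulting network.

Let $S_0=\{i:\max_j|w_{ji}|>\zeta^2\}$. Then $p(S_0)\le M\zeta^{-4}$. Split each $L^2(X_i)$ into constants, odd functions and centred even functions, and expand the network in the tensor product of these splittings.

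For $i\notin S_0$, Taylor's formula bounds the squared norm of the part that is centred even in $X_i$ by
$$\zeta^{-2}\sum_j|v_j|w_{ji}^4\,EX_i^4\le C_K\zeta^2\sum_j|v_j|w_{ji}^2p_i .$$
These bounds sum to at most $C_K\zeta^2$.

The total influence of the network is at most
$$\sum_ip_i\Big(\sum_j|v_j||w_{ji}|\Big)^2\le1. \tag{13}$$
So the components that involve more than $L$ coordinates have total squared norm at most $1/L$.

Take $L\ge M\zeta^{-4}$ and delete both kinds of component. Group the rest by the set $T$ of coordinates outside $S_0$ in which they are odd. ∎

**Theorem 8.** *There is $c=c(K,\eta)>0$ such that, under Assumption A, (3) and (4), every $h\in\mathcal H$ satisfies*
$$E_R\min_{g\in\mathcal P_D}\|g(Y)-h(X)\|_R^2\ge e(h,t)-\eta .$$

*Proof.* We may centre $h$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_D(Y)$ given $R$. We must show that $\|\Pi h\|^2\le\|E[h\mid Z]\|^2+\eta$.

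Apply Lemma 7 with $\zeta$ small, and take $\delta\le\min(\eta/20,\zeta/L)$. Fix $T$, and put $S=\emptyset$, $U=S_0\cup T$ and $\varphi=E[f_T\mid Z_U]$. Then $p(U)\le2L$.

By Lemma 4(a), $\Phi_0(\varphi)$ represents the same functional as $f_T$, because
$$E[\varphi\, Q(Z_U)\mid R]=E[f_TQ(Z_U)\mid R]=E[f_T\,g(Y)\mid R].$$
Lemma 6 allows $b=e^{2\zeta}$ in Lemma 4(b). For $c$ small, Lemma 5(b) and (5) then give
$$\|\Pi f_T\|\le e^{\zeta}\big(\|E[f_T\mid Z]\|+\zeta\|f_T\|\big).$$

For $i\notin S_0$, changing the signs of $(X_i,G_i,r_i)$ preserves the joint law and leaves $Y$ unchanged. It changes the signs of $f_T$, $E[f_T\mid Z]$ and $\Pi f_T$ if $i\in T$, and fixes them otherwise. So each of these three families is orthogonal in $T$. Summing squares gives
$$\|\Pi f\|^2\le\|E[f\mid Z]\|^2+O(\zeta).$$
The same bound holds for $h$ with error $C_K\zeta\le\eta$. ∎

### 3.4 A necessary condition on k

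A small part of the noise makes every hidden unit close to a polynomial.

**Lemma 9.** *(a) Let $|\sigma|\le1$, and let $\bar\sigma$ be its convolution with $N(0,\tau)$. Suppose $EW^{2D}\le(D\Gamma)^D$ with $\Gamma\ge\tau$. Then some polynomial $P$ of degree at most $D$ satisfies*
$$\|\bar\sigma(W)-P(W)\|\le67\,(\Gamma/\tau)\,e^{-D\tau/(64\Gamma)}.$$

*(b) Let $D\le k$ and $\Gamma=C_K(V+\nu+k)$. With probability at least $1-2^{-D}$ over $R$, we have $E[(u^TY^S)^{2D}\mid R]\le(D\Gamma)^D$ for all unit vectors $u$ and all $S$.*

*Proof.* (a) The function $\bar\sigma$ is entire, with $|\bar\sigma(x+iy)|\le e^{y^2/(2\tau)}$. Let $a^2=16D\Gamma$ and $b=\tau/(32\Gamma)$. On the Bernstein ellipse of $[-a,a]$ with parameter $e^b$, we have $|\bar\sigma|\le e^{bD/2}$. So the Chebyshev truncation $P$ has error at most $(2/b)e^{-bD/2}$ on $[-a,a]$ [17, Theorem 8.2].

If this bound exceeds 1, take $P=0$ instead. Otherwise $|P|\le2$ on the interval, and Chebyshev's extremal inequality gives $|\bar\sigma-P|(z)\le3(2|z|/a)^D$ outside it. That region adds at most $3\cdot2^{-D}$ to the $L^2$ error.

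(b) Given $R$ and $B$, the variable $u^TY^S$ is sub-Gaussian with variance proxy $C_K(\|R\operatorname{diag}B\|_{\rm op}^2+\nu)$. This proxy does not involve $u$ or $S$. Given $B$, the operator norm is 1-Lipschitz in $R$, and its mean is at most $|B|+\sqrt k$ by the Chevet–Gordon inequality. Also $E|B|^{2D}\le(C(V+D))^D$. Hence the $D$th moment of the proxy is at most $(C_K(V+\nu+k))^D$. Apply Markov's inequality over $R$. ∎

**Theorem 10.** *For every $K$ and $\eta\in(0,1]$ there is $c>0$ with the following property. Let Assumption A hold, with $d$ arbitrary. Suppose that*
$$k\le\frac{\Theta(t)}{1+\eta},\qquad t(\nu+V)\le Kk,\qquad \log(2kC_v)\le c\Big(\frac{t\nu}{k}\Big)^3\frac{k}{(1+t)^4}.$$
*Then every $h\in\mathcal H$ satisfies*
$$E_R\operatorname{bias}_R(h,C_v)\ge e(h,t)-\eta .$$

*Proof.* Write $Y=Y'+\sqrt\tau\,\xi'$, where $\tau=\eta\nu/4$ and $\xi'$ is independent of $(X,Y')$. The model $Y'$ satisfies (3) with $\eta/2$. So Theorem 8 applies to it with $D=\lfloor c'\theta^2k/\ell^3\rfloor$, where $c'=c'(K,\eta)$. The last hypothesis makes $D$ as large as we wish when $c$ is small.

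Given $g\in\mathcal H_R(C_v)$, let $\bar g(y)=Eg(y+\sqrt\tau\xi')$. By Jensen's inequality,
$$\|\bar g(Y')-h\|_R\le\|g(Y)-h\|_R.$$
We may take the first-layer vectors of $g$ to have unit length, by absorbing their lengths in the activations. Each unit of $\bar g$ is then as in Lemma 9(a), and $\Gamma/\tau\le C\ell/\theta$ with $C=C(K,\eta)$.

On the event of Lemma 9(b), $\bar g(Y')$ is therefore within
$$C\,C_v(\ell/\theta)\exp(-c''\theta^3k/\ell^4)$$
of $\mathcal P_D(Y')$. The last hypothesis implies $\ell/\theta\le Ck$, and makes this distance at most $\eta/8$ when $c$ is small.

The distance from $h$ to $\mathcal P_D(Y')$ is at most 1. Hence
$$E_R\operatorname{bias}_R\ge e(h,t)-\eta/2-\eta/4-2^{-D}\ge e(h,t)-\eta.\qquad∎$$

If $V/\nu$ is bounded, the second hypothesis costs nothing. Lower $t$ until $\Theta(t)=(1+\eta)k$, which only strengthens the conclusion. Then $t(\nu+V)/k$ is bounded above and $t\nu/k$ is bounded below.

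### 3.5 Noiseless projections

We now treat exact projections, as in [11]. Part of the input takes over the role of the noise.

**Theorem 11.** *For every $K$ and $\eta\in(0,1]$ there is $c>0$ with the following property. Let $\nu=0$, and let the coordinates in Assumption A be identically distributed, with $B_i\sim\operatorname{Bernoulli}(s/d)$. Suppose that $A_i=A_i^\circ+G_i'/\sqrt K$, where $G_i'$ is standard normal and independent of $A_i^\circ$. If (3) holds and*
$$\log(2kC_v)\le c\,k^{1/4}/(1+t)^2,$$
*then $E_R\operatorname{bias}_R(h,C_v)\ge e(h,t)-\eta$ for every $h\in\mathcal H$.*

*Proof.* Since $\Theta(t)\le\min(d,ts)$, we have $(1+\eta)k\le d$ and $s\ge k/t$. Choose $\zeta$ small, then $D=\lfloor c'k^{1/4}/\ell\rfloor$ with $c'$ small, and finally $c$. The hypothesis forces $D$ and $d$ to be large. Below, $C$ and $c_1$ may depend on $K,\eta,\zeta$.

*Every direction is spread.* There is $\beta=\beta(\eta)>0$ such that, with probability $1-e^{-\Omega(d)}$, every unit vector $u$ has $|r_i^Tu|\ge\beta$ for at least $\eta d/8$ indices.

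To see this, work on the event $\|R\|_{\rm op}\le3\sqrt d$, and take a $\beta$-net of the sphere of size $(3/\beta)^k$. If some $u$ fails, its neighbour $u_0$ in the net has $|r_i^Tu_0|\le10\beta/\sqrt\eta$ for at least $(1-\eta/4)d$ indices. For a fixed $u_0$, this has probability at most $2^d(10\beta/\sqrt\eta)^{(1-\eta/4)d}$. Since $k\le(1-\eta/2)d$, a union bound succeeds for small $\beta$.

We condition on an $R$ with this property and that of Lemma 9(b).

*From networks to polynomials.* Fix $g\in\mathcal H_R(C_v)$. Independently, put each index in a set $J$ with probability $\zeta$. Let $X'$ be $X$ with the coordinates in $J$ set to zero, and let $Y'=RX'$. By (1), the $L^2$ distance between $h(X)$ and $h(X')$ has mean at most $\sqrt\zeta$ over $J$.

Let $\bar g(y)=E[g(y+R_JX_J)\mid R,J]$. By Jensen's inequality, $\bar g(Y')$ predicts $h(X')$ at least as well as $g(Y)$ does.

Given $J,B,A^\circ$, the variable $u^TR_JX_J$ is Gaussian with variance $K^{-1}\sum_{i\in J}B_i(r_i^Tu)^2$. By Chernoff's bound, this variance is at least $\tau=c_1s$, except with probability $e^{-c_1s}$ over $(J,B)$. So each unit of $\bar g$ is as in Lemma 9(a), up to a remainder whose supremum norm has mean at most $e^{-c_1s}$. Also $\Gamma/\tau\le C\ell$.

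The mean distance from $\bar g(Y')$ to $\mathcal P_D(Y')$ is therefore at most
$$C_v\big(C\ell e^{-c_1D/\ell}+e^{-c_1s}\big)\le\zeta .$$

*Polynomials tolerate a little noise.* Assume $|J|\le\eta d/16$, which fails with probability at most $16\zeta/\eta$. Then $\sum_{i\notin J}r_ir_i^T\succeq c_1dI$. For $P\in\mathcal P_D$, the Hermite expansion in $G'$ gives
$$\sum_{i\notin J}E[B_i(r_i^T\nabla P(Y'))^2]\le KD\,EP(Y')^2 .$$

Mehler's formula at parameter $D/(D+1)$ gives
$$\sum_{n\le D}\mathrm{He}_n(x)^2/n!\le e\sqrt{D+1}\,e^{x^2/2}.$$
Since $|A_i^\circ|\le2$ with probability at least $3/4$, every univariate polynomial $f$ of degree at most $D$ satisfies $f(0)^2\le C\sqrt D\,Ef(A_i)^2$. So we may remove the factor $B_i$ above at a cost $C\sqrt D\,d/s$. This yields
$$E|\nabla P(Y')|^2\le\Lambda\,EP(Y')^2,\qquad\Lambda=CD^{3/2}/s .$$

Set $\nu'=\zeta/\Lambda\le s$ and $\tilde P=e^{-\nu'\Delta/2}P$. Then
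$$E\big(\tilde P(Y'+\sqrt{\nu'}\xi)-P(Y')\big)^2=\sum_{n\ge1}\frac{\nu'^n}{n!}E|\nabla^nP(Y')|^2\le(e^\zeta-1)\,EP(Y')^2 .$$
Apply this to the best polynomial predictor of the centred $h(X')$, whose norm is at most 1. Adding noise of variance $\nu'$ thus increases the best polynomial $L^2$ error by $O(\sqrt\zeta)$.

*Conclusion.* For each such $J$, the noisy model on the remaining coordinates satisfies (3) with $\eta/2$ and $2K$. It has $\theta\ge c_1D^{-3/2}$, so (4) holds for small $c'$. Apply Theorem 8 to $h(X')$.

Finally, $\sqrt{e(\cdot,t)}$ is the distance to a subspace of $L^2$, so it is 1-Lipschitz in the target. Collecting the errors gives
$$E_R\operatorname{bias}_R\ge e(h,t)-\eta/2-O(\sqrt\zeta/\eta).\qquad∎$$

## 4 The error of the compressive perceptron in two regimes

### 4.1 Very sparse inputs

We return to the question of Section 2.1. Let $B_i\sim\operatorname{Bernoulli}(p)$ with $p=s/d$, and let $d\to\infty$ with $\log d\ll s\ll d$.

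**Theorem 12.** *Fix $\epsilon,\eta\in(0,1)$. There is $c>0$ such that the following hold for large $d$. In (a) and (b), the $A_i$ are random signs, $0<\nu\le s$, and*
$$k^*=2(s+\nu)\log(d/s).$$

*(a) If $k\le(1-\epsilon)k^*$ and $\log(dC_v)\le c(\nu/s)^3s/\log^3(d/s)$, then every $h\in\mathcal H$ has*
$$E_R\operatorname{bias}_R(h,C_v)\ge\operatorname{Var}h(X)-\eta.$$

*(b) If $k\ge(1+\epsilon)k^*$, then every linear $h\in\mathcal H$ has $E_R\operatorname{bias}_R(h,d)\le\eta$.*

*(c) Let instead $\nu=0$, let the $A_i$ be standard normal, and let $2s\le k=o(s\log(d/s))$. Then $Y$ determines $X$ with probability tending to 1. Nevertheless, the conclusion of (a) holds for every linear $h\in\mathcal H$ if $\log(dC_v)\le c\,s^{1/4}/\log^2d$.*

*Proof.* (a) Extra rows can only reduce the bias, so take $k=\lfloor(1-\epsilon)k^*\rfloor$. Let
$$t=(1+\epsilon/2)k/(s+\nu)\le(2-\epsilon)\log(1/p).$$
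On centred functions of $X_i$, the operator $E[\,\cdot\mid Z_i]$ has squared Hilbert–Schmidt norm
$$\sum_xE[\Pr(X_i=x\mid Z_i)\mid X_i=x]-1\le2E\min\big(1,pe^{t/2+\sqrt tG_i}\big)\to0 .$$
By tensorisation, $\operatorname{Var}E[f\mid Z]=o(\operatorname{Var}f)$ uniformly over all $f(X)$. Hence $e(h,t)=\operatorname{Var}h-o(1)$ and $\Theta(t)\ge(1+\epsilon/4)k$. Apply Theorem 10, noting that $t\nu/k\ge\nu/(2s)$ and $2k\le d$.

(b) Let $z_i=r_i^TY/|r_i|^2$. Given $X$ and $r_i$, the difference $z_i-X_i$ is centred Gaussian with variance $(\nu+\sum_{j\ne i}X_j^2)/|r_i|^2$. Except with probability $e^{-\Omega(s)}=o(p)$, this variance is at most $1/((2+\epsilon)\log(1/p))$.

Put $\hat X_i=\operatorname{sign}(z_i)\,1\{|z_i|>(1+\epsilon/4)^{-1/2}\}$. A zero entry is misread with probability $o(p)$, and a non-zero entry with probability $o(1)$. So $E(\hat X_i-X_i)^2=o(p)$.

These errors are orthogonal by sign symmetry. For $|w|^2\le1/p$, the network $\sum_iw_i\hat X_i$ therefore has error $o(1)$. Its output weights sum to at most $\sqrt{d/p}\le d$.

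(c) With probability tending to 1, $X$ has fewer than $k$ non-zero entries. Almost surely it is then the only such solution of $Rx=Y$.

Take $t=2k/s=o(\log(1/p))$. Splitting $X_i$ at a fixed level $b$ gives
$$E(E[X_i\mid Z_i])^2\le\frac{2b^2p^2e^{tb^2}}{1-p}+2p\,E[A_i^21_{|A_i|>b}].$$
Letting $d\to\infty$ and then $b\to\infty$ shows that $m_i(t)=(1-o(1))p$. So $\Theta(t)\ge3k/2$, and $e(h,t)=\operatorname{Var}h-o(1)$ for linear $h$. Apply Theorem 11. ∎

### 4.2 A fixed input law

Now let the coordinates have a fixed non-degenerate law satisfying Assumption A. Let $k/d\to\alpha\in(0,\infty)$ and $\nu=\varsigma^2k$. With $m=m_i$, put
$$\vartheta(t)=t\big(\varsigma^2+m(t)/\alpha\big),\qquad t_*=\inf\{t:\vartheta(t)\ge1\}.$$
Call $\alpha$ *regular* if $t_*<\infty$ and $t_*=\inf\{t:\vartheta(t)>1\}$. As $\vartheta$ decreases strictly in $\alpha$, the gaps between these two infima are disjoint for different $\alpha$. So all but countably many $\alpha$ with $t_*<\infty$ are regular.

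**Theorem 13.** *(a) For $t<t_*$ and $\eta>0$ there is $C$ such that, for large $d$ and all $h\in\mathcal H$,*
$$E_R\operatorname{bias}_R(h,d^C)\le e(h,t)+\eta.$$
*The network may use any one bounded sigmoid, with offsets.*

*(b) Let $\alpha$ be regular and $\log C_v/\log d\to\infty$. Suppose that either*

- *$\varsigma>0$ and $\log C_v=o(d)$, or*
- *$\varsigma=0$, the law is as in Theorem 11, and $\log C_v=o(d^{1/4})$.*

*Then*
$$\sup_{h\in\mathcal H}\big|E_R\operatorname{bias}_R(h,C_v)-e(h,t_*)\big|\to0 .$$

*Proof.* (a) *Polynomial AMP.* Let $\bar R=R/\sqrt k$, $x^0=0$ and $y^0=Y/\sqrt k$. For scalar functions $\psi_j$, iterate
$$z^j=x^j+\bar R^Ty^j,\qquad x^{j+1}=\psi_j(z^j),\qquad y^{j+1}=y^0-\bar Rx^{j+1}+b_jy^j .$$
Here $b_j=E\psi_j'(X_1+\tau_jG_1)/\alpha$, and
$$\tau_0^2=\varsigma^2+p_1/\alpha,\qquad \tau_{j+1}^2=\varsigma^2+E(\psi_j(X_1+\tau_jG_1)-X_1)^2/\alpha.$$

We use Theorem 1 of [5]. If the $\psi_j$ are Lipschitz and $b_j$ is replaced by its empirical version, then the empirical law of $(X_i,z^j_i)_{i\le d}$ converges almost surely to that of $(X_1,X_1+\tau_jG_1)$.

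With posterior means for $\psi_j$, the precisions $\tau_j^{-2}$ follow the map $u\mapsto u/\vartheta(u)$. So they exceed $t$ after a finite number $J$ of steps. Polynomials are dense in $L^2$ of a sub-Gaussian law. Hence we can choose odd polynomials $\psi_j$ with $t':=\tau_J^{-2}>t$.

For these polynomial iterates, every moment of $z_1^j$ is bounded in $d$. Indeed, it is a finite sum, over rooted trees, of sums over labellings of the tree by rows and columns. For a tree with $n$ edges, a labelling contributes only if every entry of $\bar R$ that it uses occurs at least twice. Its image is connected, so it has at most $n/2$ free labels. Thus there are $O(d^{n/2})$ terms, each of size $O(k^{-n/2})$.

Now cut each $\psi_j$ off smoothly at level $a$. The Lipschitz constants are polynomial in $a$. By the moment bounds, the truncation errors decay faster than any power of $a$, and so do the changes in $\tau_j$ and $b_j$. Also $\|\bar R\|_{\rm op}=O(1)$ with high probability. By induction on $j$, the mean square difference between the two iterations tends to zero in probability, as $d\to\infty$ and then $a\to\infty$.

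So the conclusion of [5] holds in probability for $z=z^J$. By exchangeability and the moment bounds, all joint moments of boundedly many pairs $(X_i,z_i)$ converge to those of the benchmark $(X_i,Z_i)$ at precision $t'$.

*Predicting the target.* Normalise $h$ as in Lemma 7, with $\sigma_j(0)=0$. The 1-Lipschitz functions vanishing at 0 form a compact set in the norm $\sup_z|\sigma(z)|e^{-|z|}$. By Bernstein's weighted approximation theorem, each is a limit of polynomials in that norm. The forms $w_j^TX$ are uniformly sub-Gaussian. So, at a small cost, the $\sigma_j$ may be taken from a fixed finite family of polynomials.

The conditional moment $E[(w^TX)^n\mid Z]$ is a fixed polynomial in the sums $\sum_iw_i^l\kappa_l(Z_i)$, $l\le n$, where $\kappa_l$ is the $l$th conditional cumulant. Replace $\kappa_l$ by a polynomial of the same parity that is close to it in $L^q$, for a large fixed $q$. The sums change little in $L^q$. For $l=1$ this follows from the Marcinkiewicz–Zygmund inequality, and for $l\ge2$ from the triangle inequality.

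We obtain a polynomial $P$ of bounded degree with
$$E(P(Z)-h)^2\le e(h,t)+\eta/2.$$

Expand $E(P(z)-h)^2$ over tuples of indices. The map $(X_i,r_i)\mapsto(-X_i,-r_i)$ changes the sign of $z_i$ alone. So only terms in which each index carries an even power of the weights survive. Their coefficients have bounded absolute sum, since the $|w_j|$ are bounded. The convergence of moments therefore gives
$$E(P(z)-h)^2-E(P(Z)-h)^2\to0$$
uniformly in $h$.

*Building the network.* On the event $\|R\|_{\rm op}\le d$, the predictor $P(z)$ is a polynomial in $Y$ of bounded degree, with non-constant coefficients of size $d^{O(1)}$. Off this event, use a constant predictor.

By polarisation, $P(z)$ is a combination of $d^{O(1)}$ powers $(u^TY)^n$. Clipping each $u^TY$ at a large enough power of $d$ changes it by $o(1)$ in $L^2$. Each clipped power has total variation $d^{O(1)}$. It is thus a limit of combinations of step functions of that total weight, and steps are limits of sigmoids.

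(b) Combine (a) with Theorem 10 or 11, applied at a point $t>t_*$ close to $t_*$ with $\vartheta(t)>1$. It remains to check that $e(h,\cdot)$ is uniformly continuous. The Gaussian filtering identity gives
$$-\partial_te(h,t)=\sum_iE\operatorname{Cov}(h,X_i\mid Z)^2.$$
The coordinates are independent given $Z$, so
$$|\operatorname{Cov}(h,X_i\mid Z)|\le\operatorname{Var}(X_i\mid Z_i)\sum_j|v_j||w_{ji}|.$$
Since $EX_i^4\le C_Kp_i$, (13) bounds the derivative by $C_K$. ∎

### Remarks

1. The lower bounds are also bounds on generalisation. If $h$ is the regression function, every network in $\mathcal H_R(C_v)$ has excess squared risk at least $\operatorname{bias}_R(h,C_v)$, however it was trained. Conversely, for bounded labels and a monotone sigmoid, the usual Rademacher bound [4] gives empirical risk minimisation an estimation error $O(C_v^2\sqrt{k/N})$ from $N$ examples. So polynomially many examples attain the error in Theorem 13(a).

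2. The number $e(h,t_*)$ is the error that state evolution assigns to running Bayes AMP and then predicting from its output. In the range of Theorem 13(b), one hidden layer on the raw projections does exactly as well as this pipeline. Raising the weights from super-polynomial size to the top of that range gains nothing.

3. Theorem 12(c) shows that the bias of a compressive network need not come from lost information. The input is recoverable, yet networks within the stated weight bound do no better than a constant, up to $\eta$.

4. Theorem 8 also applies to sparse linear regression itself. In the model of Theorem 12(a), polynomials in $Y$ of degree up to $c(\nu/s)^2s/\log^2(d/s)$ cannot appreciably beat the zero estimator when $k\le(1-\epsilon)k^*$. This holds at every sparsity exponent, and allows arbitrary preprocessing of $R$.

## 5 Conclusions

For Gaussian projections of inputs satisfying Assumption A, the function $\Theta$ gives a necessary number of projections for two-layer networks under the squared loss. The bound holds for every width and input dimension, up to explicit limits on the output weights. It is attained for very sparse sign vectors with linear targets, and for a fixed input law at every regular ratio $k/d$.

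We have not proved a matching upper bound for all distributions satisfying Assumption A, and we do not know whether the exponent $1/4$ in the noiseless case can be raised. Dependent coordinates, non-Gaussian projections and a nonlinear output unit are also outside our results.
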